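\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{proposition}{\sc Proposition}
\newtheorem{corollary}[proposition]{\sc Corollary}
\newtheorem{definition}{\sc Definition}

\begin{document}

\title{Add a friend!\\[4pt]
\large A short proof that density can raise profits and lower diffusion\\ in a public referral program}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the referral model of Carroni, Pin and Righi, a seller rewards informed consumers who pay a fixed cost to tell all their friends about a product (Public WOM). Their general result on network density states that, under two restrictions on the initial situation, some denser network gives the seller higher profits while fewer consumers get informed. We give a short proof that needs neither restriction. Within their model, it suffices that the seller's optimal program reaches a positive share of uninformed consumers. We give one more friend to most of the marginal referrers and attach the new links to a small share of the uninformed. Up to an arbitrarily small error, this changes only one of the seller's options, and that option becomes her best. When out-degrees are bounded, we also recover the original construction with hubs and determine how far diffusion can fall while profits rise.
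\end{abstract}

\noindent\textbf{JEL classification}: D42, D83, D85.

\section{Introduction}

A company that pays for referrals hands part of its advertising over to its customers. How many people hear about the product then depends on the social network and on the reward. More links help the news to travel, but they also lead the company to revise the reward, so their final effect on diffusion is not obvious.

\citet{CPR}, henceforth CPR, show that the effect can be negative even when the company gains. Under public word of mouth (Public WOM), a consumer reaches all her friends at a fixed cost, and the seller's bonus determines the minimal number of friends that makes communication worthwhile. CPR's Proposition~9 states that some denser network raises profits and lowers diffusion, provided that out-degrees are bounded and that the share of uninformed consumers initially left unreached is less than twice the bonus.\footnote{Numbering follows the December 2018 arXiv version. CPR label no statement as a theorem. We take Proposition~9 as the main one because it is their only analytical result on density under Public WOM that lets the seller re-optimize without assuming homogeneous degrees. It also has their longest proof.}

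In this paper we prove that result by a shorter argument and without these two restrictions. We only require that the initial program reaches someone, which is necessary for diffusion to fall.

The idea is the following. Suppose that the seller targets consumers with at least $k^*$ friends. Give one more friend to most, but not all, of those who have exactly $k^*$. The cutoff $k^*+1$ now activates almost as many referrers as $k^*$ did, at a lower bonus. Every other cutoff activates the same people as before. So the seller moves to $k^*+1$, earns more, and loses some referrers. The new links need recipients, and we attach them to a share of the uninformed that is too small to overturn these comparisons.

In this construction no informed consumer gains more than one link, although a few uninformed consumers may gain many. CPR instead create a few highly connected influencers and spread the new in-links evenly. For bounded out-degrees we give a separate short proof for shifts of that kind. It also yields the exact lower bound on diffusion that is compatible with higher profits.

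Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:model} recalls the model and Section~\ref{sec:seller} solves for the price and the bonus. Section~\ref{sec:dense} contains the results on density, and Section~\ref{sec:concl} concludes. Proofs are in Appendix~A and use no result from CPR.

\section{Related literature}\label{sec:lit}

The design of referral rewards is studied by \citet{BGL} and, on a network, by \citet{LSV}. \citet{LJJ} show that consumers of very high degree make referrals cheap for the seller. They also find that, for a fixed and small reward, a denser network can reduce access to information because more consumers free-ride. Here diffusion falls because the seller changes the reward.

The closest work is CPR, to whom the model, the result and the idea of adding hubs are due. An earlier version is Proposition~7 of \citet{CPR17}, and we know of no proof other than theirs. It has three steps. They calibrate the mass of hubs and the number of new in-links so that diffusion lands just below its old level. They let the degree of hubs diverge, controlling congestion so that the bonus vanishes. Finally, they use both restrictions to rule out a return to the old cutoffs. Our main proof needs no calibration of hubs against in-links and no vanishing bonus, since the gain comes from $1/(k^*+1)<1/k^*$. The old cutoffs are ruled out by the fact that $k^*$ was optimal.

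Our argument borrows a textbook observation about monopoly: raising demand only at a price just above the optimal one can increase profits and decrease sales. For a seller of a single good, a first-order increase in valuations never lowers revenue \citep[see][]{HR}. With referrals, new links also create congestion, which is why it matters where they are attached.

\section{Model}\label{sec:model}

We use the Public WOM model of CPR. There is a unit mass of consumers, of which a share $\beta\in(0,1)$ has not heard of the product. Informed consumers value it at $1$ and buy it at that price. Uninformed consumers have valuations uniform on $[0,1]$. The seller announces a price $p\in[0,1]$ for them and a bonus $b$ for each referred purchase. Each informed consumer then decides whether to pay $c>0$ to inform all her friends. When a buyer is informed by several friends, these share the bonus equally in expectation.

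\subsection{The social network}

Links run from informed to uninformed consumers. A \emph{network} is a pair $(f,g)$ of distributions on the positive integers, for out-degrees and in-degrees respectively, such that
\begin{equation}\label{eq:balance}
(1-\beta)\sum_{k\ge1}k f(k)=\beta\sum_{d\ge1}d\,g(d)<\infty .
\end{equation}

\subsection{Communication and congestion}

Let $L\in[0,1]$ be the probability that a link is active. \emph{Diffusion} is the share of uninformed consumers with at least one active link,
\begin{equation}\label{eq:Gamma}
\Gamma(L)=\sum_{d\ge1}g(d)\bigl(1-(1-L)^d\bigr).
\end{equation}
An active link is worth $b\,\phi(L,p)$ to its sender, where $\phi(L,p)=(1-p)\psi(L)$ and
\begin{equation}\label{eq:psi}
\psi(L)=\sum_{d\ge1}g(d)\,\frac{1-(1-L)^d}{dL}
=\sum_{d\ge1}g(d)\,\frac1d\sum_{j=0}^{d-1}(1-L)^j
\end{equation}
is her expected share of the bonus. The last expression also defines $\psi(0)$.

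Both $\Gamma$ and $\psi$ are $g$-averages of polynomials with values in $[0,1]$, so both are continuous. Moreover, $\Gamma$ increases strictly from $0$ to $1$, and the terms with $j=0$ give $\psi\ge\psi_0:=\sum_d g(d)/d>0$.

\section{The trade-off of the seller}\label{sec:seller}

A consumer with $k$ friends communicates when $kb\,\phi(L,p)\ge c$. As in equations (6)--(8) of CPR, the seller chooses a price $p$ and an integer cutoff $k\ge1$, and pays the bonus that leaves consumers of degree $k$ indifferent:\footnote{We follow CPR in using averages that are not weighted by degree in \eqref{eq:psi} and \eqref{eq:L}. Our results concern this model. \citet{CPR17} weight senders by their degree, and we make no claim about that variant.}
\begin{equation}\label{eq:L}
L(k)=\sum_{j\ge k}f(j),\qquad b=\frac{c}{k\,\phi(L(k),p)} .
\end{equation}
A cutoff above all out-degrees amounts to running no program. Profits are
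\begin{equation}\label{eq:profit}
\pi(p,k)=1-\beta+\beta\,(p-b)(1-p)\,\Gamma(L(k)).
\end{equation}
It is convenient to treat the cutoff and the level of communication as separate arguments, and to define the \emph{value}
\begin{equation}\label{eq:V}
V(k,L)=\Gamma(L)\left(1-\frac{4c}{k\,\psi(L)}\right).
\end{equation}
The next statement is CPR's Proposition~1 in this notation.

\begin{proposition}\label{prop:price}
The maximum $V^*=\max_{k\ge1}V(k,L(k))$ exists and is non-negative. Its maximizers are the optimal cutoffs, and maximal profits are $1-\beta+\beta V^*/4$. If an optimal cutoff $k^*$ has diffusion $\Gamma^*=\Gamma(L(k^*))>0$, then the price is $1/2$, the bonus is $b^*=2c/\bigl(k^*\psi(L(k^*))\bigr)$, and
\[
V^*=(1-2b^*)\,\Gamma^*<\Gamma^* .
\]
\end{proposition}

The seller therefore picks the largest entry of the list $V(1,L(1))$, $V(2,L(2))$, and so on. The out-degree distribution affects the $k$-th entry only through the number $L(k)$.

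\section{Moving to a denser network}\label{sec:dense}

We compare networks by first-order stochastic dominance (FOSD), in its usual sense. Primes always denote objects of the new network.

\begin{definition}
A network $(f',g')\ne(f,g)$ is \emph{denser} than $(f,g)$, or a FOSD shift of it, if for every $t\ge1$
\[
\sum_{k\ge t}f'(k)\ge\sum_{k\ge t}f(k)
\qquad\text{and}\qquad
\sum_{d\ge t}g'(d)\ge\sum_{d\ge t}g(d).
\]
\end{definition}

Adding links in a way that preserves \eqref{eq:balance} always produces a denser network.

\subsection{Density and Public WOM}

We can now state the main result.\footnote{We do not treat CPR's Remark~2, according to which density always raises profits under Private WOM, because it fails with $\phi$ as defined above. In that regime $c<1/4$ is a cost per contact and the seller maximizes $V(1,L)$ over $L\in[0,1]$. If all in-degrees are $1$, then $V(1,L)=(1-4c)L$, with maximum $1-4c$. If all degrees are doubled, then $V'(1,L)=2(1-4c)L-L^2$, with the smaller maximum $(1-4c)^2$.}

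\begin{proposition}\label{prop:main}
Take any network and an optimal cutoff $k^*$ with diffusion $\Gamma^*>0$. There is a denser network in which the unique optimal cutoff is $k^*+1$, maximal profits are strictly higher, and diffusion is strictly below $\Gamma^*$.
\end{proposition}

This contains CPR's Proposition~9, in which the seller runs a program, $f$ has bounded support, and $1-\Gamma^*<2c/\bigl(k^*\phi(L(k^*),1/2)\bigr)=2b^*$. The last two assumptions are not needed, because moving consumers from degree $k^*$ to degree $k^*+1$ changes $L(k^*+1)$ and no other value of $L$. The seller has already compared all the other entries of her list with $V^*$.

As an illustration, let $\beta=1/2$ and $c=1/8$, and let everybody have one link. Then $k^*=1$, $V^*=1/2$ and $\Gamma^*=1$. Now give a second link to four fifths of the consumers on each side. Cutoff $1$ has $\psi'(1)=0.6$ and is worth $1/6$. Cutoff $2$ has $\Gamma'(4/5)=0.928$ and $\psi'(4/5)=0.68$, and is worth about $0.587$. Profits rise, and diffusion falls from $1$ to $0.928$.

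\subsection{The role of hubs}

The proof of Proposition~\ref{prop:main} concentrates the new in-links on few recipients, and the loss of diffusion it produces may be small. The next result, proved independently, covers the shifts that CPR have in mind.

\begin{proposition}\label{prop:hubs}
Let $f$ have bounded support and let $0\le v<\gamma<1$. For every large integer $m$, there is a denser network in which each uninformed consumer has $m$ additional links, all coming from a group of hubs, with the following property. At every optimal cutoff only hubs communicate, and the value $\hat V$ and the diffusion $\hat\Gamma$ satisfy
\[
v<\hat V<\hat\Gamma\le\gamma .
\]
The share of hubs tends to zero as $m\to\infty$.
\end{proposition}

When $\Gamma^*>0$, choosing $v=V^*$ and $\gamma\in(V^*,\Gamma^*)$ gives CPR's conclusion with a few hubs and evenly spread in-links, again without their bound on $1-\Gamma^*$. The new in-links create so much congestion that paying ordinary consumers generates a loss, whereas hubs are almost free. Letting $\gamma$ approach $V^*$ shows how far diffusion can fall.

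\begin{corollary}\label{cor:sharp}
Let $f$ have bounded support and let $\Gamma^*>0$. Among denser networks with strictly higher maximal profits, the infimum of diffusion at an optimal cutoff is $(1-2b^*)\Gamma^*$, and it is not attained.
\end{corollary}

Since the price is $1/2$, the number $2b^*$ is the share of referral revenue that the seller initially pays out in bonuses. She can profitably give up any smaller share of her audience, if the rest becomes cheap enough to reach.

\section{Conclusion}\label{sec:concl}

In the Public WOM model of CPR, every network in which the seller's optimal program reaches someone admits a denser one with higher profits and lower diffusion. This requires no new hubs among influencers. Once most marginal referrers have one more friend, and congestion is kept almost unchanged, the seller prefers to cut the bonus and let the others go. Hubs govern how large the effect can be: with bounded out-degrees, they bring the relative loss of diffusion arbitrarily close to the share of referral revenue initially spent on bonuses.

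\begin{thebibliography}{9}

\bibitem[Biyalogorsky et~al.(2001)]{BGL}
Biyalogorsky, E., E.~Gerstner, and B.~Libai (2001).
Customer referral management: Optimal reward programs.
\emph{Marketing Science} 20(1), 82--95.

\bibitem[Carroni et~al.(2017)]{CPR17}
Carroni, E., P.~Pin, and S.~Righi (2017).
Bring your friend! Real or virtual?
arXiv:1710.08693.

\bibitem[Carroni et~al.(2020)]{CPR}
Carroni, E., P.~Pin, and S.~Righi (2020).
Bring a friend! Privately or publicly?
\emph{Management Science} 66(5), 2269--2290. arXiv:1807.01994.

\bibitem[Hart and Reny(2015)]{HR}
Hart, S. and P.~J. Reny (2015).
Maximal revenue with multiple goods: Nonmonotonicity and other observations.
\emph{Theoretical Economics} 10(3), 893--922.

\bibitem[Leduc et~al.(2017)]{LJJ}
Leduc, M.~V., M.~O. Jackson, and R.~Johari (2017).
Pricing and referrals in diffusion on networks.
\emph{Games and Economic Behavior} 104, 568--594.

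\bibitem[Lobel et~al.(2017)]{LSV}
Lobel, I., E.~Sadler, and L.~R. Varshney (2017).
Customer referral incentives and social media.
\emph{Management Science} 63(10), 3514--3529.

\end{thebibliography}

\appendix
\section*{Appendix A}

\subsection*{Proof of Proposition \ref{prop:price}, page \pageref{prop:price}}

Substituting \eqref{eq:L} into \eqref{eq:profit} gives
\[
\pi(p,k)=1-\beta+\beta\,\Gamma(L(k))\left(p(1-p)-\frac{c}{k\,\psi(L(k))}\right).
\]
So $p=1/2$ is optimal, uniquely if $\Gamma(L(k))>0$, and $\pi(1/2,k)=1-\beta+\beta V(k,L(k))/4$. For $k\ge4c/\psi_0$ we have $0\le V(k,L(k))\le\Gamma(L(k))$, and the last term tends to $0$. Hence the maximum exists and is non-negative. The formulas for $b^*$ and $V^*$ follow from \eqref{eq:L} and \eqref{eq:V}. \qed

\subsection*{Proof of Proposition \ref{prop:main}, page \pageref{prop:main}}

Let $h=k^*+1$. Since $k^*$ is optimal, and since $V(k,L)$ is strictly increasing in $k$ when $\Gamma(L)>0$,
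\[
V(h,L(h))\le V^*<V(h,L(k^*)).
\]
Hence $L(h)<L(k^*)$. By continuity, there are $\eta\in\bigl(L(h),L(k^*)\bigr)$ and $\varepsilon>0$ with
\[
V(h,\eta)>V^*+2\varepsilon,\qquad \Gamma(\eta)<\Gamma^*-\varepsilon .
\]
Obtain $f'$ from $f$ by moving mass $\eta-L(h)<f(k^*)$ from degree $k^*$ to degree $h$. Then
\[
L'(h)=\eta,\qquad L'(k)=L(k)\quad\text{for all }k\ne h .
\]

To restore \eqref{eq:balance}, the mean in-degree must rise by $a=(1-\beta)(\eta-L(h))/\beta$. For an integer $m>a$, give $m$ more links to a share $a/m$ of the uninformed:
\[
g'(d)=\Bigl(1-\frac am\Bigr)g(d)+\frac am\,g(d-m),
\]
where $g(d)=0$ for $d\le0$. Then $(f',g')$ is a denser network. Being averages of numbers in $[0,1]$, the functions $\Gamma$ and $\psi$ change by at most $a/m$. Since $\psi\ge\psi_0>0$ and $4c/k\le4c$, for large $m$ we have $|\Gamma'-\Gamma|\le\varepsilon$ and $|V'-V|\le\varepsilon$, uniformly in $k$ and $L$. Therefore
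\[
V'(h,L'(h))>V^*+\varepsilon\ge V'(k,L'(k))\qquad\text{for all }k\ne h .
\]
So $h$ is the unique optimal cutoff, profits are strictly higher, and diffusion is $\Gamma'(\eta)\le\Gamma(\eta)+\varepsilon<\Gamma^*$. \qed

\subsection*{Proof of Proposition \ref{prop:hubs}, page \pageref{prop:hubs}}

Let $n$ be the largest degree with $f(n)>0$. Set $g'(d)=g(d-m)$, and let $\eta\in(0,1)$ solve $\Gamma'(\eta)=\gamma$. Since $1-\gamma\le(1-\eta)^m$, we have $\eta\to0$ as $m\to\infty$. Select a share $\eta$ of the informed consumers as hubs. With $z=\beta m/\bigl((1-\beta)\eta\bigr)$ and $K=\lfloor z\rfloor$, give each hub $K$ or $K+1$ new links, so that the average is $z$. This preserves \eqref{eq:balance}, and $K\to\infty$ as $m\to\infty$.

For $L>0$, the $d$-th term averaged in \eqref{eq:psi} lies between $(1-L)^d$ and $1/(dL)$. All in-degrees now exceed $m$, so
\[
1-\Gamma'(L)\le\psi'(L)\le\frac1{mL}.
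\]
Take $m$ large, and in particular such that $K>n$. The cutoff $K$ activates exactly the hubs, and by the lower bound
\[
V'(K,\eta)\ge\gamma\left(1-\frac{4c}{K(1-\gamma)}\right)>v .
\]
A cutoff $k\le n$ has $L'(k)\ge f(n)$, and its value is negative because, by the upper bound,
\[
\frac{4c}{k\,\psi'(L'(k))}\ge\frac{4c\,m f(n)}{n}>1 .
\]
Thus $\hat V>v$ and every optimal cutoff exceeds $n$. Such a cutoff activates only hubs, so $\hat\Gamma\le\Gamma'(\eta)=\gamma$. Finally, $\hat V>0$ implies $\hat V<\hat\Gamma$ by \eqref{eq:V}. \qed

\subsection*{Proof of Corollary \ref{cor:sharp}, page \pageref{cor:sharp}}

In a network with higher maximal profits, an optimal cutoff has value $\hat V>V^*\ge0$, and hence diffusion $\hat\Gamma>\hat V>V^*$. Conversely, Proposition~\ref{prop:hubs} with $v=V^*$ gives, for every $\gamma\in(V^*,1)$, a denser network with higher profits and $\hat\Gamma\le\gamma$. The infimum is therefore $V^*=(1-2b^*)\Gamma^*$, and it is not attained. \qed

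\end{document}
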